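\documentclass[envcountsect,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\Rev}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Envy-Free Pricing for Additive Buyers\\ whose Budgets are Generic or Cover Each Item}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A seller has $m$ indivisible items and looks for envy-free bundle prices that extract a large revenue from $n$ buyers with hard budgets. This problem is NP-hard to approximate within $\min\{n,m\}^{1/2-\epsilon}$ even in matching markets, where each buyer has the same value for all the items she wants. Constant approximations are known for special cases of that setting.

We prove two results for \emph{arbitrary additive valuations}. Both give exact envy-freeness, and both compare with the optimal liquid welfare, the revenue of a seller who ignores envy. First, for almost every budget vector, $1/4$ of this benchmark can be collected so that no buyer envies even a union of bundles, and $1/8$ can be collected in polynomial time so that no buyer envies another. For integer values it suffices that the budgets have distinct fractional parts. Second, if no buyer values a single item above her budget, then for \emph{every} budget vector an $\Omega(1/\log^5(nm))$ fraction can be collected in polynomial time so that no buyer envies another. The polynomial hardness returns once two buyers may share a budget and values may exceed budgets by a factor $1+\delta$.
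\end{abstract}

\section{Introduction}

We consider a seller who offers $m$ indivisible items to $n$ buyers whose types she knows. Buyer $i$ has a value $v_{ij}$ for item $j$, values a bundle at the sum of its items, and cannot pay more than her budget $b_i$. The seller assigns a bundle and a payment to each buyer. The outcome is \emph{pairwise envy-free} if nobody prefers, and can afford, the bundle and payment of somebody else. It is \emph{multi envy-free} if nobody prefers, and can afford, any union of the sold bundles at the sum of their prices.

A seller who ignores envy can charge each buyer the smaller of her budget and her value for her bundle. The best revenue obtainable in this way is the optimal \emph{liquid welfare} $\LW^*$~\cite{DP14}. We ask how much of it survives when envy is forbidden.

Earlier work addressed \emph{matching markets}, in which $v_{ij}\in\{0,v_i\}$. Even there the optimal envy-free revenue is NP-hard to approximate within $\min\{n,m\}^{1/2-\epsilon}$~\cite{CLSZ14}. Colini-Baldeschi, Leonardi and Zhang~\cite{CLZ16} gave ascending auctions with ratio $4$ for two special cases: all buyers have $b_i\ge v_i$, or all have $b_i<v_i$. They attributed the hardness to the interaction of these two kinds of buyers, and suggested that ascending auctions might earn a good revenue in most settings.

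We prove a precise form of this suggestion, without the restriction to a single value per buyer. Mixing the two kinds of buyers is harmless for almost all budgets. Polynomial hardness needs an exact arithmetic coincidence between budgets, and it also needs a buyer who values an item above her budget.

\subsection{Our results}

We call the budgets \emph{untied} if no difference $b_i-b_k$ with $i\ne k$ is an integer combination of the buyers' values. For fixed valuations this excludes a set of budget vectors of measure zero. For integer values it holds whenever the budgets have distinct fractional parts. We obtain the following.

\begin{itemize}
\item \emph{Additive valuations, untied budgets.} There is a multi envy-free outcome with revenue at least $\LW^*/4$, and in matching markets it can be computed in polynomial time (Theorem~\ref{thm:four}). For all additive valuations, a pairwise envy-free outcome with revenue at least $\LW^*/8$ can be computed in polynomial time (Theorem~\ref{thm:eight}). Values may lie above or below the budgets.

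\item \emph{Additive valuations with $v_{ij}\le b_i$, ties allowed.} A pairwise envy-free outcome with revenue $\Omega(\LW^*/\log^5(nm))$ can be computed in polynomial time (Theorem~\ref{thm:all}).

\item \emph{Monotone valuations, untied budgets.} There is a multi envy-free outcome with liquid welfare at least $\frac{3-\sqrt5}{2}\LW^*$, and there is one with revenue $\Omega(\LW^*/\log n)$ (Theorem~\ref{thm:general}).
\end{itemize}

The hypotheses of the first two results cannot both be dropped. The hardness persists when each budget is shared by at most two buyers and $v_{ij}\le(1+\delta)b_i$ (Appendix~\ref{app:hard}). The second result also needs bundles: under its hypothesis item prices can lose a factor $\Omega(m)$ with three buyers (Appendix~\ref{app:item}).

All the results use one ascending auction, which sells prepackaged \emph{lots}. The auction can abandon a lot only when two competing buyers reach their budgets at the same moment. With untied budgets this never happens, and the revenue bound follows from a short argument: an additive buyer who leaves a profitable lot unsold must have spent much of her money.

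The second result requires most of the work, because a single tie can ruin the auction. Two identical buyers may bid their favorite lot up to their common budget, drop it together, move to the next lot, and continue until everything is overpriced. To stop this we build the lots by round robin and arrange them in a \emph{ladder} with logarithmically many rungs. The price increases on the low rungs are bounded by the utility that buyers lose at that depth. Conversely, buyers can lose utility below a rung only if the prices on that rung have risen by twice as much. So the total loss is roughly halved at each rung, and nobody falls far below the last one.

We do not claim that our ratios are tight, and the constant hidden in the second result is large. We leave open whether a constant ratio is possible for all budgets when $v_{ij}\le b_i$. In matching markets with $b_i\ge v_i$ and tied budgets, the guarantee of~\cite{CLZ16} is stronger than ours.

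\subsection{Related work}

\textit{Envy-free pricing with budgets.} For identical items, Feldman et al.~\cite{FFLS12} gave a $2$-approximation to the optimal revenue with bundle prices, and Br\^anzei et al.~\cite{BFMZ16} studied item prices. Matching markets were treated in~\cite{CLSZ14}, with a focus on fixed prices, and in~\cite{CLZ16}. For \emph{divisible} goods and arbitrary linear valuations, market equilibrium prices are envy-free and have strong revenue guarantees~\cite{CIS26,CKP18,FGL23}. Rounding such an equilibrium does not preserve exact envy-freeness. We know of no earlier constant or polylogarithmic revenue guarantee with exact envy-freeness for indivisible items, hard budgets and arbitrary additive valuations.

\textit{Equilibria over bundles.} Multi envy-freeness was introduced for single-minded buyers by Fiat and Wingarten~\cite{FW09}. For general valuations it is the combinatorial Walrasian equilibrium of Feldman, Gravin and Lucier~\cite{FGL13}. Without budgets, they obtain half of the optimal welfare, and a logarithmic fraction of it as revenue, which is tight. We borrow their scheme: start from the bundles of a reference allocation at half price, merge lots that are demanded together, and keep sold lots sold. Dughmi et al.~\cite{DEFFL16} observed that with budgets these equilibria guarantee no positive fraction of the liquid welfare. They priced lotteries instead, and obtained a $\frac{3-\sqrt5}{2}$ fraction of a randomized version of the benchmark. Theorem~\ref{thm:general} gives the same constant for the deterministic benchmark, without lotteries, when budgets are untied.

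\textit{Ascending auctions and generic budgets.} Raising prices along alternating paths goes back to the Hungarian method and to Demange, Gale and Sotomayor~\cite{DGS86}. Versions for unit-demand buyers with budgets appear in~\cite{AMPP09,CDG10,DHW09}. Untied budgets are a convenient strengthening of the general position condition of Aggarwal et al.~\cite{AMPP09}, and Lemma~\ref{lem:notie} adapts their idea. Generic existence of competitive equilibria is studied in~\cite{BNT21,Gen26}.

\textit{Fair division with payments.} The two properties of round robin that we use are standard; see~\cite{CKMPSW19}. Brustle et al.~\cite{BDNSV20} showed that a subsidy of one item's value per agent removes envy, and Bredereck et al.~\cite{BDIJP26} used this for transfers between agents with budgets. These models have no seller and no revenue objective.

\section{Preliminaries}

There is a set $I$ of $n\ge2$ buyers and a set $J$ of $m\ge2$ items. Buyer $i$ has a budget $b_i>0$ and a monotone valuation $v_i:2^J\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. The valuation is \emph{additive} if $v_i(X)=\sum_{j\in X}v_{ij}$. The utility of buyer $i$ for a bundle $X$ at price $p$ is
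\[
u_i(X,p)=\begin{cases}v_i(X)-p&\text{if }p\le b_i,\\ -\infty&\text{otherwise.}\end{cases}
\]
An \emph{outcome} consists of disjoint bundles $X_i$ and payments $p_i\ge0$ with $u_i(X_i,p_i)\ge0$. Its revenue is $\Rev=\sum_ip_i$. Items may remain unsold. The outcome is
\begin{itemize}
\item \emph{pairwise envy-free} if $u_i(X_i,p_i)\ge u_i(X_k,p_k)$ for all $i,k\in I$;
\item \emph{multi envy-free} if $u_i(X_i,p_i)\ge u_i\bigl(\bigcup_{k\in I'}X_k,\sum_{k\in I'}p_k\bigr)$ for all $i\in I$ and $I'\subseteq I$.
\end{itemize}
The liquid welfare of an allocation $\mathbf Y$ is $\LW(\mathbf Y)=\sum_i\min\{b_i,v_i(Y_i)\}$. Its maximum $\LW^*$ bounds the revenue of every outcome. We assume $\LW^*>0$. In statements about running time, the input is rational and written in binary.

\begin{definition}
Let $\Lambda$ be the set of integer combinations of the numbers $v_i(X)$, for $i\in I$ and $X\subseteq J$. The budgets are \emph{untied} if $b_i-b_k\notin\Lambda$ for all $i\ne k$.
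\end{definition}

Since $\Lambda$ is countable, almost every budget vector is untied. We write $\cH_n$ for the $n$-th harmonic number. The next fact is standard in envy-free pricing~\cite{GHKKKM05}.

\begin{lemma}\label{lem:threshold}
If $a_1,\dots,a_n\ge0$ are not all zero, there is $t>0$ with $t\cdot|\{i:a_i\ge t\}|\ge\sum_ia_i/\cH_n$.
\end{lemma}
\begin{proof}
Sort the numbers decreasingly and take $t=a_s$, where $s$ maximizes $sa_s$. Then $a_i\le sa_s/i$ for all $i$. \qed
\end{proof}

\subsection{Lots and graph representation}

The auction receives disjoint nonempty sets of items, called \emph{lots}, each with a positive \emph{reserve}. The price $\pi(B)$ of a lot $B$ starts at its reserve. There are two modes. In \emph{union mode} a \emph{choice} is any set of current lots. In \emph{single mode} it is a set of at most one lot. The utility of a choice is that of its union at the sum of its prices.

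Let $u_k^*\ge0$ be the largest utility that buyer $k$ has for a choice. She \emph{demands} the choices that attain it, and she demands a lot $B$ if she demands $\{B\}$. At any time each buyer \emph{holds} at most one lot and each lot has at most one holder. Initially nothing is held. A buyer $k$ is \emph{active} if she holds nothing and $u_k^*>0$.

Consider the directed graph with an arc from every buyer to each held lot that she demands, and from every held lot to its holder. One active buyer is the \emph{root}. Let $A$ and $\cB$ be the sets of buyers and lots reachable from her, so that $A$ consists of the root and the holders of the lots in $\cB$. For $k\in A$, the operation \textsc{Shift}$(k)$ takes a simple path from the root to $k$ and gives every lot on it to the preceding buyer. Afterwards $k$ holds nothing and every lot of $\cB$ is still held by a buyer of $A$.

For $k\in A$, let $\Delta_k$ be $u_k^*$ minus the largest utility of $k$ for a choice disjoint from $\cB$. Define
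\[
\Delta=\min\bigl(\{\Delta_k:k\in A\}\cup\{b_k-\pi(B):k\in A,\ B\in\cB,\ \pi(B)<b_k\}\bigr).
\]

\subsection{Ascending price auction}

Every round of Algorithm~\ref{alg:auction} is a \emph{sale}, a \emph{tie} or a \emph{raise}. The parameter $\eta$ is used only in ties.

\begin{algorithm}
\begin{algorithmic}[1]
\Require lots with reserves, a mode, and $\eta>0$
\While{some buyer is active}
  \State If there is no active root, choose an active buyer as the root. Compute $A$ and $\cB$.
  \If{some $k\in A$ demands a choice $\cS$ with $\cS\cap\cB=\emptyset$} \Comment{sale}
    \State \textsc{Shift}$(k)$, and take the lots of $\cS$ away from their holders, if any.
    \State If $\cS\ne\emptyset$, merge $\cS$ into one lot priced at $\sum_{B\in\cS}\pi(B)$ and give it to $k$.
  \Else
    \State $Q\gets\{k\in A: k\text{ demands some }B\in\cB\text{ with }\pi(B)=b_k\}$.
    \State If $Q\ne\emptyset$, choose $q\in Q$, run \textsc{Shift}$(q)$, and make $q$ the root.
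    \If{the price of some $B\in\cB$ equals the budget of its holder} \Comment{tie}
      \State Take $B$ away from its holder and add $\eta$ to $\pi(B)$.
    \Else \Comment{raise}
      \State Add $\Delta$ to the price of every lot in $\cB$.
    \EndIf
  \EndIf
\EndWhile
\State Every holder buys her lot at its price. The other buyers receive and pay nothing.
\end{algorithmic}
\caption{The ascending price auction}\label{alg:auction}
\end{algorithm}

In a round that is not a sale, every $k\in A$ has $u_k^*\ge\Delta_k>0$, and hence $\Delta>0$. In such a round the root demands a lot of $\cB$, since otherwise $\cB=\emptyset$ and a sale would occur.

\begin{lemma}\label{lem:invariant}
No $u_k^*$ ever increases, and every holder always demands her lot. If a raise is carried out by any amount $\delta\le\Delta$, then every holder $k$ of a lot in $\cB$ still demands it, and $u_k^*$ drops by exactly $\delta$.
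\end{lemma}
\begin{proof}
Merging only removes choices and increasing a price only makes choices worse, so $u_k^*$ never increases. A buyer receives a lot only when she demands it, and she continues to demand it while its price is unchanged. The price of a held lot changes only in a raise.

So let $k$ hold $B\in\cB$ in a raise. Since there is no tie, $\pi(B)<b_k$, and $B$ remains affordable by the definition of $\Delta$. Its utility drops by $\delta$. Every choice that meets $\cB$ loses at least $\delta$, and every other choice had utility at most $u_k^*-\Delta_k\le u_k^*-\delta$. \qed
\end{proof}

\begin{lemma}\label{lem:time}
With $M$ initial lots, Algorithm~\ref{alg:auction} stops after $O(nM^2)$ rounds. In single mode at most $nM$ rounds are ties.
\end{lemma}

The proof is in Appendix~\ref{app:time}. For additive valuations a round takes polynomial time in single mode. In union mode it also needs $O(n)$ \emph{demand queries}, each asking for a buyer's best choice among given lots.

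\begin{lemma}\label{lem:ef}
The outcome of Algorithm~\ref{alg:auction} is pairwise envy-free in single mode and multi envy-free in union mode.
\end{lemma}
\begin{proof}
At the end every buyer $k$ has utility $u_k^*$. For holders this is Lemma~\ref{lem:invariant}, and the others have $u_k^*=0$ because they are not active. Every sold lot is a choice, and in union mode so is every set of sold lots. \qed
\end{proof}

Call an initial lot \emph{sold} if it is contained in a lot that is bought at the end.

\begin{lemma}\label{lem:sold}
The revenue is at least the sum of the reserves of the sold initial lots. If no tie occurs, every unsold initial lot is still on offer at its reserve at the end.
\end{lemma}
\begin{proof}
Prices never decrease, and they add up under merging. Only a tie leaves held items without a holder. So without ties an unsold initial lot was never held, and therefore never merged or raised. \qed
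\end{proof}

\section{An ascending price algorithm for untied budgets}

In this section the lots come from a reference allocation $\mathbf Y$. We write $\ell_i=\min\{b_i,v_i(Y_i)\}$, and we form a lot for buyer $i$ only if $\ell_i>0$. All buyers take part in the auction.

\subsection{Absence of ties}

\begin{lemma}\label{lem:notie}
If the budgets are untied, no round of Algorithm~\ref{alg:auction} is a tie.
\end{lemma}
\begin{proof}
If an arc joins a buyer $k$ and a lot $B$, in either direction, then $k$ demands $B$. Thus $u_k^*+\pi(B)=v_k(B)\in\Lambda$. Following paths from the root, we find that the prices of any two lots of $\cB$ differ by an element of $\Lambda$. The same then holds for the budgets of any two buyers of $Q$, so $|Q|\le1$. A holder in $A$ who pays her whole budget belongs to $Q$. But after the shift, the only possible member of $Q$ holds nothing. \qed
\end{proof}

\subsection{Main result}

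\begin{theorem}\label{thm:four}
For additive valuations and untied budgets, there is a multi envy-free outcome with revenue at least $\LW^*/4$. In matching markets it can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $\mathbf Y$ be optimal. Run the auction in union mode on the lots $Y_i$ with reserves $\ell_i/2$. The outcome is multi envy-free by Lemma~\ref{lem:ef}, and Lemma~\ref{lem:sold} gives
\[
\Rev\ge\sum_{i:\,Y_i\text{ sold}}\ell_i/2 .
\]
If $Y_i$ is unsold, it is on offer at price $\ell_i/2$ by Lemmas~\ref{lem:sold} and~\ref{lem:notie}. Adding it to $X_i$ would increase the value of buyer $i$ by at least $\ell_i$. Since she demands $X_i$, she cannot afford both. Hence $p_i>b_i-\ell_i/2\ge\ell_i/2$, and
\[
\Rev\ge\sum_{i:\,Y_i\text{ unsold}}\ell_i/2 .
\]
Adding the two bounds gives $2\Rev\ge\LW(\mathbf Y)/2$.

In a matching market, give buyer $i$ slots $s=1,\dots,m$, adjacent to the items she wants, with weights $\min\{b_i,sv_i\}-\min\{b_i,(s-1)v_i\}$. These weights do not increase with $s$, so a maximum weight matching yields an optimal $\mathbf Y$. To answer a demand query, compute by dynamic programming, for each $s\le m$, the cheapest set of lots containing exactly $s$ wanted items. \qed
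\end{proof}

For general additive valuations a demand query is a knapsack problem. We avoid these queries by merging before the auction starts. We use the theorem of Chakrabarty and Goel~\cite{CG10} that, for additive valuations, an allocation with $\LW(\mathbf Y)\ge\frac34\LW^*$ can be found in polynomial time.

\begin{theorem}\label{thm:eight}
For additive valuations and untied budgets, a pairwise envy-free outcome with revenue at least $\LW^*/8$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Take $\mathbf Y$ from~\cite{CG10}, and process the buyers with $\ell_i>0$ in nondecreasing order of $\ell_i$. Buyer $i$ forms a lot $B_i$ with reserve $\ell_i$. It consists of $Y_i$ and the lot that she values most among the existing lots with reserve at most $\ell_i/2$, if there is one. That lot ceases to exist. Let $I'$ be the set of buyers whose lots survive. Along a chain of absorbed lots the reserves drop by a factor of at least two at each step, so $\sum_{i\in I'}\ell_i\ge\LW(\mathbf Y)/2$.

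Run the auction in single mode. By Lemmas~\ref{lem:sold} and~\ref{lem:notie}, the unsold lots end at their reserves. If $i\in I'$ holds nothing and $B_i$ is unsold, sell $B_i$ to her at its reserve. Her utility is at least $0=u_i^*$, so every buyer still receives a demanded choice, and the outcome is pairwise envy-free.

Now suppose that $i\in I'$ and $B_i$ is unsold. Then $i$ buys another lot $B_k$, and we claim that $\ell_k>\ell_i/2$. Otherwise $B_k$ was a candidate for absorption when $B_i$ was formed, and
\[
v_i(B_i)-\ell_i\ \ge\ v_i(B_k)+v_i(Y_i)-\ell_i\ \ge\ v_i(B_k)\ >\ v_i(B_k)-\pi(B_k),
\]
although $i$ demands $B_k$ and can afford $B_i$. Thus $p_i>\ell_i/2$.

The reserves of the sold lots therefore sum to at most $\Rev$, and those of the unsold lots to at most $2\Rev$. Hence $\Rev\ge\LW(\mathbf Y)/6\ge\LW^*/8$. \qed
\end{proof}

\subsection{Monotone valuations}

The auction does not rely on additivity. This lets us carry the guarantees of~\cite{FGL13} over to budgets, with the welfare constant of~\cite{DEFFL16}.

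\begin{theorem}\label{thm:general}
For monotone valuations and untied budgets, there is a multi envy-free outcome with liquid welfare at least $\frac{3-\sqrt5}{2}\LW^*$, and there is one with revenue at least $\LW^*/(4\cH_n)$.
\end{theorem}
\begin{proof}
Let $\mathbf Y$ be optimal. Both outcomes come from the auction in union mode, so Lemmas~\ref{lem:ef}, \ref{lem:sold} and~\ref{lem:notie} apply.

For the first, give $Y_i$ the reserve $\lambda\ell_i$, where $\lambda=(\sqrt5-1)/2$ satisfies $\lambda^2=1-\lambda=\frac{3-\sqrt5}{2}$. Every buyer contributes at least $p_i\ge\lambda p_i$ to the liquid welfare. If $Y_i$ is unsold, then $v_i(X_i)-p_i\ge(1-\lambda)\ell_i$. Since also $b_i\ge\max\{p_i,\ell_i\}$, such a buyer contributes at least $\lambda p_i+(1-\lambda)\ell_i$. Therefore
\[
\LW(\mathbf X)\ge\lambda\Rev+(1-\lambda)\sum_{Y_i\text{ unsold}}\ell_i\ge\lambda^2\sum_{Y_i\text{ sold}}\ell_i+(1-\lambda)\sum_{Y_i\text{ unsold}}\ell_i=(1-\lambda)\LW^*.
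\]

For the second, Lemma~\ref{lem:threshold} gives $t$ and $N$ buyers with $\ell_i\ge t$, where $Nt\ge\LW^*/\cH_n$. Offer only their lots, each with reserve $t/2$. For each of these buyers, her lot is sold or she buys something. One of the two alternatives holds for at least $N/2$ of them, so $\Rev\ge Nt/4$. \qed
\end{proof}

\section{An ascending price algorithm for $b_i\ge v_{ij}$}

In this section the valuations are additive, $v_{ij}\le b_i$ for all $i$ and $j$, and the budgets may be tied. We set
\[
L=\lceil\log_2(nm)\rceil,\qquad H=L+4,\qquad K=600L^2,\qquad \mu_k=\max_jv_{kj}.
\]
Since $n,m\ge2$, we have $L\ge2$, $H\le3L$, $\cH_n\le L$ and $m\le2^{L-1}$.

The algorithm first isolates a submarket that has many more items than its buyers need. It then chooses one reserve that is not too close to their budgets, builds the ladder, and runs the auction in single mode.

\subsection{Critical price and choice of the submarket}

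For $r>0$ and $T\in\{1,2,4,\dots,2^{L-1}\}$, let $G(r,T)$ be the bipartite graph that joins buyer $k$ to item $j$ when $v_{kj}\ge r$ and $b_k\ge Tr$. Let $f(r,T)$ be the largest size of a set of its edges that contains at most one edge at each item and at most $KT$ edges at each buyer. Choose $(r^*,T^*)$ to maximize
\[
\Psi(r,T)=r\,f(r,T)\,(1-1/L)^{\log_2T}.
\]
It suffices to try the values $r=v_{kj}$ and $r=b_k/T$, so this takes polynomially many flow computations. Let $\mathcal M^*$ be an edge set attaining $f^*=f(r^*,T^*)$, and let $F=r^*f^*$.

\begin{lemma}\label{lem:F}
$F\ge\LW^*/(4L^2)$, and $F\ge\mu_k$ for every buyer $k$.
\end{lemma}
\begin{proof}
Let $\mathbf Y$ be optimal. Let $a_i(s)$ be the $s$-th largest value of buyer $i$ for an item of $Y_i$, with $a_i(s)=0$ for $s>|Y_i|$. Then $v_i(Y_i)\le\sum_TTa_i(T)$, where $T$ ranges over its $L$ possible values. So some $T$ satisfies $\sum_i\min\{b_i,Ta_i(T)\}\ge\LW^*/L$.

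By Lemma~\ref{lem:threshold} there are $t$ and $N$ buyers with $\min\{b_i,Ta_i(T)\}\ge t$, where $Nt\ge\LW^*/L^2$. In $G(t/T,T)$ each of them is adjacent to $T$ items of her own bundle, so $f(t/T,T)\ge NT$. As $(1-1/L)^L\ge1/4$, we get $F\ge\Psi(t/T,T)\ge Nt/4$.

If $\mu_k>0$, then $G(\mu_k,1)$ has an edge because $b_k\ge\mu_k$. Hence $F\ge\Psi(\mu_k,1)\ge\mu_k$. \qed
\end{proof}

When $T^*$ is small, it is enough to sell single items.

\begin{lemma}\label{lem:small}
If $T^*<16L$, a pairwise envy-free outcome with revenue at least $F/(64KL)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Keep one edge of $\mathcal M^*$ for each buyer that it covers. This gives a matching with $N\ge f^*/(KT^*)$ edges. Offer its items as separate lots with reserve $r^*/2$, in single mode.

In a round that is not a sale, a holder $k\in A$ has positive utility, so she pays less than $\mu_k\le b_k$. Thus no tie occurs. By Lemma~\ref{lem:sold}, for each edge of the matching the item is sold or the buyer buys something. So there are at least $N/2$ purchases, and $\Rev\ge Nr^*/4\ge F/(64KL)$. \qed
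\end{proof}

From now on assume $T^*\ge16L$, and set
\[
T_0=T^*/2\ge8L,\qquad r=\Bigl(1-\frac1{2L}\Bigr)r^*.
\]

\begin{lemma}\label{lem:core}
One can find in polynomial time sets $C\subseteq I$, $J'\subseteq J$ and $Z\subseteq\mathcal M^*$ such that:
\begin{enumerate}
\item[(i)] every $k\notin C$ has $b_k<T_0r$, or has $v_{kj}<r$ for all $j\in J'$;
\item[(ii)] every edge of $Z$ joins $C$ to $J'$;
\item[(iii)] $|Z|\ge KT_0|C|+f^*/(2L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
From $\Psi(r,T_0)\le\Psi(r^*,T^*)$ we obtain
\[
f(r,T_0)\le\frac{1-1/L}{1-1/(2L)}\,f^*\le\Bigl(1-\frac1{2L}\Bigr)f^*.
\]
By the max-flow min-cut theorem, there are $C\subseteq I$ and $J_0\subseteq J$ that together cover all edges of $G(r,T_0)$ and satisfy $KT_0|C|+|J_0|=f(r,T_0)$. Let $J'=J\setminus J_0$. This gives (i).

Let $Z$ consist of the edges of $\mathcal M^*$ whose item lies in $J'$. They are also edges of $G(r,T_0)$, which gives (ii). Finally, $|Z|\ge f^*-|J_0|=KT_0|C|+f^*-f(r,T_0)$, which gives (iii). \qed
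\end{proof}

In particular $Z$ and $C$ are nonempty. A buyer whose budget is barely above the reserve has little room to bid, and she will need many lots. The next lemma keeps the total need small.

\begin{lemma}\label{lem:cut}
One can find in polynomial time $\tau\in[T_0r,\frac32T_0r]$, different from the budgets of all buyers in $C$, such that
\[
\sum_{k\in C:\,b_k>\tau}\frac{b_k}{b_k-\tau}\le13L|C|.
\]
\end{lemma}
\begin{proof}
Let $c=|C|$. Divide the interval into $2c$ cells of width $w=T_0r/(4c)$. Choose $c$ cells whose interiors contain no budget of a buyer in $C$, and take their midpoints as candidates. Fix $k\in C$. The $s$-th closest candidate below $b_k$ is at distance at least $(s-\frac12)w\ge sw/2$ from it. Summing over the candidates below $b_k$,
\[
\sum_{\tau<b_k}\frac{b_k}{b_k-\tau}=\sum_{\tau<b_k}\Bigl(1+\frac{\tau}{b_k-\tau}\Bigr)\le c+\frac32T_0r\cdot\frac{2\cH_c}{w}=c+12c\cH_c\le13cL.
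\]
Now sum over $k\in C$ and take the best of the $c$ candidates. \qed
\end{proof}

\subsection{Detailed description of the ladder}

Let $C'=\{k\in C:b_k>\tau\}$ and $T=\lfloor\tau/r\rfloor$, so that $T_0\le T\le\frac32T_0$. For $k\in C'$ define
\[
x_k=b_k-\tau,\qquad c_k=\lceil4b_k/x_k\rceil .
\]
In Algorithm~\ref{alg:ladder} every lot has a \emph{designer} and a \emph{rung}. The designer only determines the contents of the lot, and any buyer may bid for it.

\begin{algorithm}
\begin{algorithmic}[1]
\State For every $k\in C'$ and $h\in\{1,\dots,H\}$, create $c_k$ empty lots with designer $k$ on rung $h$.
\For{$T$ passes}
  \For{each lot, in a fixed order of nondecreasing rung}
    \State Add to it an unused item of $J'$ that its designer values most.
  \EndFor
\EndFor
\State Run Algorithm~\ref{alg:auction} in single mode, with all reserves equal to $\tau$ and $\eta=r/(2nm)$.
\end{algorithmic}
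\caption{The ladder auction, for $T^*\ge16L$}\label{alg:ladder}
\end{algorithm}

Since $c_k\le5b_k/x_k$, Lemmas~\ref{lem:cut} and~\ref{lem:core} bound the number of items used by
\begin{equation}\label{eq:used}
TH\sum_{k\in C'}c_k\le\tfrac32T_0\cdot3L\cdot65L|C|\le\tfrac12KT_0|C|\le\tfrac12|Z|.
\end{equation}
As $|Z|\le|J'|$, the items do not run out.

By Lemmas~\ref{lem:core}(i) and~\ref{lem:cut}, a buyer outside $C'$ either cannot pay $\tau$ or values every lot below $Tr\le\tau$. She is never active and never holds a lot. For $k\in C'$ and $1\le h\le H$, let
\[
U_k(h)=\max\{v_k(B)-\tau: B\text{ is a lot on one of the rungs }h,\dots,H\}.
\]

\begin{lemma}\label{lem:ladder}
Let $k\in C'$.
\begin{enumerate}
\item[(i)] If $k$ designed $B$ on rung $h<H$, then $v_k(B)-\tau\ge U_k(h+1)$.
\item[(ii)] $U_k(1)\ge\dots\ge U_k(H)\ge U_k(1)-\mu_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
In every pass, $B$ receives its item before any lot on a later rung does. This proves (i).

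For (ii), let $k$ be the designer of a lot $B$ on rung $H$, and let $B'$ be any lot. She values the item that $B$ receives in pass $s$ at least as much as the item that $B'$ receives in pass $s+1$. The first item of $B'$ is worth at most $\mu_k$ to her. Hence $v_k(B)\ge v_k(B')-\mu_k$. \qed
\end{proof}

\subsection{Main result}

The central lemma says that ties cannot push any buyer far below the last rung.

\begin{lemma}\label{lem:key}
Throughout the auction in Algorithm~\ref{alg:ladder}, every $k\in C'$ has $u_k^*\ge U_k(H)-r$.
\end{lemma}
\begin{proof}
For the analysis, divide every raise into steps of size at most $r$, and count each sale and each tie as one step. We use induction on the steps. Initially $u_k^*\ge U_k(1)$, because $b_k>\tau$. Consider the state after some step, and assume that the claim held in all earlier states. In the current state define
\[
d_k(h)=\min\bigl\{\max\{U_k(h)-u_k^*,0\},\ \mu_k+2r\bigr\},\qquad \Phi(h)=\sum_{k\in C'}d_k(h).
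\]
Let $V(h)$ be the sum of $\pi(B)-\tau$ over all lots on rungs $h,\dots,H$. We bound $V(h)$ from both sides.

\smallskip\noindent\emph{Upper bound.} By Lemma~\ref{lem:time}, the ties contribute at most $nm\eta=r/2$ to $V(h)$. Every other contribution is an increase $\delta\le r$ in the price of a lot $B$ on a rung $h$ or later, held at that time by some $k\in C'$. Charge it to $k$.

By Lemma~\ref{lem:invariant}, in that step her best utility went from some value $u$ to $u-\delta$. We have $u\le v_k(B)-\tau\le U_k(h)$. The value $u-\delta$ is at least the current $u_k^*$. By the induction hypothesis and Lemma~\ref{lem:ladder}(ii), also
\[
u-\delta\ge U_k(H)-2r\ge U_k(h)-\mu_k-2r.
\]
So $[u-\delta,u]\subseteq[U_k(h)-d_k(h),\,U_k(h)]$. The intervals charged to $k$ have disjoint interiors, since she holds one lot at a time and her best utility never increases. She is therefore charged at most $d_k(h)$, and
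\begin{equation}\label{eq:upper}
V(h)\le\Phi(h)+r/2 .
\end{equation}

\smallskip\noindent\emph{Lower bound.} Let $h<H$, and let $B$ be a lot designed by $k$ on rung $h$. If $k$ cannot afford it, then $\pi(B)-\tau>x_k$. If she can, Lemma~\ref{lem:ladder}(i) gives
\[
u_k^*\ge v_k(B)-\pi(B)\ge U_k(h+1)-(\pi(B)-\tau).
\]
In both cases $\pi(B)-\tau\ge\min\{x_k,d_k(h+1)\}$. Her $c_k$ lots on rung $h$ thus contribute at least
\[
c_k\min\{x_k,d_k(h+1)\}\ge4\min\{b_k,d_k(h+1)\}\ge2d_k(h+1).
\]
The last step uses $d_k(h+1)\le\mu_k+2r\le2b_k$, which holds because $\mu_k\le b_k$ and $2r\le\tau<b_k$. Different designers have different lots, so
\begin{equation}\label{eq:lower}
V(h)\ge2\Phi(h+1).
\end{equation}

\smallskip
Together, (\ref{eq:upper}) and (\ref{eq:lower}) give $\Phi(h+1)\le\Phi(h)/2+r/4$. Hence $\Phi(H)\le2^{1-H}\Phi(1)+r/2$. By Lemma~\ref{lem:F}, $\mu_k\le F\le mr^*\le2mr$, and so $\Phi(1)\le4nmr\le2^{L+2}r$. Since $H=L+4$, we obtain $\Phi(H)\le r$. For each $k\in C'$ we then have $d_k(H)\le r<\mu_k+2r$, which implies $U_k(H)-u_k^*\le r$. \qed
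\end{proof}

\begin{lemma}\label{lem:large}
Algorithm~\ref{alg:ladder} obtains revenue at least $F/(16KL)$.
\end{lemma}
\begin{proof}
The edges of $Z$ have distinct items. By (\ref{eq:used}), at least $|Z|/2$ of these items belong to no lot. A buyer has at most $KT^*=2KT_0$ edges in $Z$. So at least $|Z|/(4KT_0)$ buyers are joined in $Z$ to an unused item.

Let $k$ be one of them. Then $k\in C$ and $b_k\ge T^*r^*>\tau$, so $k\in C'$. An item worth at least $r^*$ to her was available during all passes. Hence every item in a lot designed by her is worth at least $r^*$ to her. Using $T\ge8L$ and $\tau-Tr<r$, we get
\[
U_k(H)\ge Tr^*-\tau=\frac{Tr^*}{2L}-(\tau-Tr)>4r^*-r>3r.
\]
By Lemma~\ref{lem:key}, $u_k^*>0$ at the end. Since she is not active then, she buys a lot, and she pays at least $\tau\ge T_0r$. With Lemma~\ref{lem:core}(iii) we conclude that
\[
\Rev\ge\frac{r|Z|}{4K}\ge\frac{rf^*}{8KL}\ge\frac{F}{16KL}.
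\]
\qed
\end{proof}

\begin{theorem}\label{thm:all}
For additive valuations and any budgets with $b_i\ge v_{ij}$ for all $i$ and $j$, a pairwise envy-free outcome with revenue $\Omega(\LW^*/\log^5(nm))$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:small} if $T^*<16L$, and Algorithm~\ref{alg:ladder} otherwise. The latter builds at most $m$ lots by (\ref{eq:used}), so it runs in polynomial time by Lemma~\ref{lem:time}. Its outcome is pairwise envy-free by Lemma~\ref{lem:ef}. In both cases, Lemmas~\ref{lem:F}, \ref{lem:small} and~\ref{lem:large} give
\[
\Rev\ge\frac{F}{64KL}\ge\frac{\LW^*}{256KL^3}=\Omega\Bigl(\frac{\LW^*}{L^5}\Bigr).
\]
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMPP09}
G.~Aggarwal, S.~Muthukrishnan, D.~P\'al, and M.~P\'al.
General auction mechanism for search advertising.
In {\em WWW}, pages 241--250, 2009.

\bibitem{BNT21}
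M.~Babaioff, N.~Nisan, and I.~Talgam-Cohen.
Competitive equilibrium with indivisible goods and generic budgets.
{\em Mathematics of Operations Research}, 46(1), 2021.

\bibitem{BFMZ16}
S.~Br\^anzei, A.~Filos-Ratsikas, P.~B. Miltersen, and Y.~Zeng.
Walrasian pricing in multi-unit auctions.
arXiv:1602.08719, 2016.

\bibitem{BDIJP26}
R.~Bredereck, E.~Deltl, T.~Inamdar, P.~Jain, and P.~Pandey.
Envy-free allocations with individual payments.
arXiv:2610.09610, 2026.

\bibitem{BDNSV20}
J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta.
One dollar each eliminates envy.
In {\em EC}, 2020.

\bibitem{CIS26}
I.~Caragiannis, A.~B. Ipsen, and S.~Skoulakis.
Revenue guarantees in autobidding platforms.
arXiv:2602.14815, 2026.

\bibitem{CKMPSW19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
{\em ACM Transactions on Economics and Computation}, 7(3), 2019.

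\bibitem{CG10}
D.~Chakrabarty and G.~Goel.
On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP.
{\em SIAM Journal on Computing}, 39(6):2189--2211, 2010.

\bibitem{CDG10}
N.~Chen, X.~Deng, and A.~Ghosh.
Competitive equilibria in matching markets with budgets.
arXiv:1004.2565, 2010.

\bibitem{CLSZ14}
R.~Colini-Baldeschi, S.~Leonardi, P.~Sankowski, and Q.~Zhang.
Revenue maximizing envy-free fixed-price auctions with budgets.
In {\em WINE}, pages 233--246, 2014.

\bibitem{CLZ16}
R.~Colini-Baldeschi, S.~Leonardi, and Q.~Zhang.
Revenue maximizing envy-free pricing in matching markets with budgets.
arXiv:1610.09221, 2016.

\bibitem{CKP18}
V.~Conitzer, C.~Kroer, D.~Panigrahi, O.~Schrijvers, E.~Sodomka, N.~E. Stier-Moses, and C.~Wilkens.
Pacing equilibrium in first-price auction markets.
arXiv:1811.07166, 2018.

\bibitem{DGS86}
G.~Demange, D.~Gale, and M.~Sotomayor.
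Multi-item auctions.
{\em Journal of Political Economy}, 94(4):863--872, 1986.

\bibitem{DP14}
S.~Dobzinski and R.~Paes~Leme.
Efficiency guarantees in auctions with budgets.
In {\em ICALP}, 2014.

\bibitem{DEFFL16}
S.~Dughmi, A.~Eden, M.~Feldman, A.~Fiat, and S.~Leonardi.
Lottery pricing equilibria.
In {\em EC}, 2016.

\bibitem{DHW09}
P.~D\"utting, M.~Henzinger, and I.~Weber.
Sponsored search, market equilibria, and the Hungarian method.
arXiv:0912.1934, 2009.

\bibitem{FFLS12}
M.~Feldman, A.~Fiat, S.~Leonardi, and P.~Sankowski.
Revenue maximizing envy-free multi-unit auctions with budgets.
In {\em EC}, pages 532--549, 2012.

\bibitem{FGL13}
M.~Feldman, N.~Gravin, and B.~Lucier.
Combinatorial Walrasian equilibrium.
In {\em STOC}, 2013.

\bibitem{FW09}
A.~Fiat and A.~Wingarten.
Envy, multi envy, and revenue maximization.
arXiv:0909.4569, 2009.

\bibitem{FGL23}
S.~Finster, P.~W. Goldberg, and E.~Lock.
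Competitive and revenue-optimal pricing with budgets.
arXiv:2310.03692, 2023.

\bibitem{GHKKKM05}
V.~Guruswami, J.~D. Hartline, A.~R. Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry.
On profit-maximizing envy-free pricing.
In {\em SODA}, pages 1164--1173, 2005.

\bibitem{Gen26}
Indivisibilities and budget constraints: Generic existence of competitive equilibrium, and lessons along the way.
arXiv:2612.28499, 2026.

\bibitem{Z07}
D.~Zuckerman.
Linear degree extractors and the inapproximability of max clique and chromatic number.
{\em Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:time}}\label{app:time}

\begin{proof}
At most $2M$ different lots ever exist, and exactly $M$ in single mode. For a lot $B$ and a buyer $k$, the sign of $\pi(B)-b_k$ changes at most twice. So $O(nM)$ rounds change a sign. Each tie changes a sign from zero to positive. Hence there are at most $2nM$ ties, and at most $nM$ in single mode.

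There are three kinds of sales.
\begin{itemize}
\item If $\cS=\emptyset$, buyer $k$ is left with nothing and has $u_k^*=0$. She never belongs to $A$ again, so this happens at most $n$ times.
\item If $|\cS|\ge2$, the number of lots decreases. This happens fewer than $M$ times.
\item If $\cS=\{B\}$, then $B$ was not held, since otherwise it would belong to $\cB$. The number of unheld lots decreases. It increases only in a tie, and then by one, so this happens at most $M+2nM$ times.
\end{itemize}

Every remaining round is a raise that changes no sign. In such a round $Q=\emptyset$, and $\Delta=\Delta_k$ for some $k\in A$. As $Q=\emptyset$, every arc from $A$ to $\cB$ leads to a lot priced strictly below the buyer's budget. By the argument of Lemma~\ref{lem:invariant}, all these arcs survive the raise. Afterwards $k$ also demands a choice disjoint from $\cB$.

The root may cease to be active in this raise, which happens at most once per buyer. Otherwise the next round starts from the same root, and it is a sale or has a strictly larger set $\cB$. Thus after at most $M$ consecutive rounds of this kind there is a sale, a sign change, or a root that ceases to be active. The total number of rounds is $O(nM^2)$.

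For rational input, every price is an integer combination of values, budgets, reserves and $\eta$. No price exceeds the larger of the highest reserve and $\max_kb_k+\eta$. So for additive valuations all numbers have polynomial length. \qed
\end{proof}

\section{Limits of tied budgets below the values}\label{app:hard}

The following is a variant of the hardness theorem of~\cite{CLSZ14}. We give a proof because we need the additional restrictions on the instance.

\begin{proposition}
Fix $\epsilon,\delta>0$. It is NP-hard to approximate the optimal pairwise envy-free revenue within $m^{1/2-\epsilon}$, even in matching markets in which $v_i\le(1+\delta)b_i$ for all $i$ and no budget is shared by more than two buyers.
\end{proposition}
\begin{proof}
Take a graph with $N\ge1+1/\delta$ vertices and independence number $\alpha$. Create one item per edge. For each vertex $z$, let $S_z$ consist of its incident edges and enough private items to make $|S_z|=N$. Then $m\le N^2$. Vertex $z$ has a buyer with value $1$ for each item of $S_z$, and these buyers have distinct budgets that are at least $N$. Each item $j$ has two \emph{guards}, who value only $j$, at $N$, and have budget $\beta_j\in(N-1,N)$. The numbers $\beta_j$ are distinct.

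In a pairwise envy-free outcome, a sold bundle containing $j$ costs more than $\beta_j$. Otherwise both guards of $j$ would need positive utility, and only one of them can receive $j$. So the guards buy nothing, and a vertex buyer who buys anything pays more than $N-1$. She must then receive all of $S_z$, and she pays at most $N$. The served vertices therefore form an independent set of size at least $\Rev/N$.

Conversely, selling $S_z$ at price $N$ for every $z$ in an independent set is pairwise envy-free. The optimal revenue is thus $N\alpha$. Since $m^{1/2-\epsilon}\le N^{1-2\epsilon}$, the claim follows from the NP-hardness of approximating $\alpha$ within $N^{1-2\epsilon}$~\cite{Z07}. \qed
\end{proof}

\section{Limits of item pricing}\label{app:item}

In an envy-free \emph{item} pricing, every item has a price and every buyer receives a best bundle among all subsets of $J$. In matching markets with $b_i\ge v_i$, item prices achieve a constant ratio~\cite{CLZ16}. This does not extend to additive valuations.

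\begin{proposition}
For every $m\ge4$ there are three additive buyers with $v_{ij}\le b_i$ for whom some multi envy-free outcome has revenue $m$, while every envy-free item pricing has revenue at most $5$.
\end{proposition}
\begin{proof}
Buyers $1$ and $2$ have budget $2$ and the same valuation, whose item values are distinct numbers in $(3/2,2)$. Buyer $3$ has budget $m$ and values every item at $1$. Selling all items to buyer $3$ as one bundle at price $m$ is multi envy-free.

Under item prices, buyer $3$ takes every item priced below $1$ and no item priced above $1$. Suppose that she takes at least two items. Each of the other buyers could afford two of them, so each must have utility greater than $1$. Their own items cost at least $1$ each, so one item is not enough and three are unaffordable. Hence each of them receives two items priced at exactly $1$. One of the two does not have the best pair among these four items and strictly prefers it, a contradiction.

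So buyer $3$ pays at most $1$, and the revenue is at most $5$. \qed
\end{proof}

\end{document}
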